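# Tolerable Interval Uncertainty in Constrained Adaptive Output Feedback: A Sharp Trade-off with a Threshold at $n^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract—** The trade-off between parametric uncertainty and hard constraints under output feedback is determined for a family of single-input single-output plants of order $n$ in observable canonical form. The input enters the first state with known gain, the $n$ unknown coefficients lie in $[-\rho,\rho]$ with $\rho\le1$, the initial state lies in the unit cube, and the disturbance is small and bounded. For this family, the adaptive tube model predictive control (MPC) of Dey and Bhasin requires $\rho<1/n$, however loose the constraints are. Let $R^*$ be the smallest bound on all states and the input that a causal controller can guarantee, and let $r=\rho\sqrt n$. It is proved that $R^*=\Theta(1+n\rho)$ for bounded $r$, and that
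$$\log R^*=(1+o(1))\left[\log(n\rho)+\frac{(\log r)^2}{\log\log r}\right]$$
as $r\to\infty$, uniformly in $n$. Consequently, under constraints of size $R$, the radius $1/n$ can be enlarged by a factor of order $R$ when $12\le R\le\sqrt n$, and by only $n^{1/2+o(1)}$ for any larger $R$ that is polynomial in $n$. The lower bound needs no disturbance. The upper bound is achieved by an explicit deterministic controller against worst-case disturbances.

**Index Terms—** Adaptive control, Constrained control, Output feedback, Fundamental limitations, Model predictive control

## I. Introduction

Tube-based MPC enforces hard constraints by reserving part of the constraint set for errors that cannot be predicted. State estimation errors are handled in this way in [3], and parameter errors, together with online identification, in [4]. Dey and Bhasin [1] treat both for plants in observable canonical form. Their observer estimates the parameters and the initial state jointly and, as in their state feedback design [2], no common quadratically stabilizing gain is assumed. Feasibility, however, must be certified before any data arrive. It is natural to ask how much more uncertainty could be admitted by a controller that takes full credit for future learning.

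The available limits on adaptive transients concern other settings. The exact minimax peak of a first-order plant is found in [5]. A transient exponential in $n$ is unavoidable when a dense state matrix is unknown [6], but that construction has $n^2$ free parameters. Smaller transients are obtained in [7] when there are few unstable modes. The hardness results in [8], [9] count samples under state measurement. None of these gives the admissible uncertainty as a function of the order and the constraints.

In this paper, that function is determined for interval uncertainty in the canonical form of [1], with one output and one input that enters the first state with known gain. The contributions are the following.

- The assumptions of [1] are shown to force $n\rho<1$ for every choice of constraints and design parameters (Proposition 1).
- A lower bound on the required constraint size is proved for all causal controllers. It is caused solely by the joint uncertainty in the parameters and the initial state (Theorem 1).
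- A controller is constructed that matches this bound within a constant factor for bounded $\rho\sqrt n$, and to first order in the logarithm otherwise (Theorem 2). Together, the bounds locate a threshold at $\rho=n^{-1/2}$, beyond which looser constraints admit very little additional uncertainty (Corollary 1).

*Notations:* Logarithms are natural, and $(b)_+=\max\{b,0\}$. The Euclidean norm and the matrix norm it induces are denoted by $\|\cdot\|$. The $k$-th entry of $x_t$ is $x_{t,k}$. Entries with index above $n$, and signals at negative times, are zero. A sequence $f$ is identified with the series $f(z)=\sum_{i\ge0}f_iz^i$, and $\|f\|$ is the $\ell_2$ norm of its coefficients. Further, $[f]_t=(f_0,\dots,f_{t-1})$, and $\mathcal T_t(f)=[f_{i-j}]_{i,j=0}^{t-1}$ is the associated lower triangular Toeplitz matrix. Integrals are over the unit circle with normalized measure. The Minkowski sum and the Pontryagin difference are $\oplus$ and $\ominus$.

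## II. Problem Statement

Consider the following instance of the plant in [1]:
$$x_{t+1}=\left[\begin{array}{c|c}a&\begin{matrix}I_{n-1}\\0\end{matrix}\end{array}\right]x_t+Bu_t+d_t,\qquad y_t=Cx_t,\qquad B=C^\top=[1\ 0\ \cdots\ 0]^\top. \tag{1}$$

**Assumption 1.** The order is $n\ge2$, and $0<\rho\le1$. The unknown constant vector $a$ lies in $[-\rho,\rho]^n$, the initial state lies in $[-1,1]^n$, and $d_t\in\mathbb D$. The polytope $\mathbb D$ has the origin in its interior and satisfies $\sum_{k=1}^n\max_{d\in\mathbb D}|d_k|\le1$.

Assumption 1 is in force throughout. Each plant is stabilizable, as [1] requires, since $u_t=-a_1x_{t,1}-x_{t,2}$ is a deadbeat law.

A *controller* is any sequence of Borel maps $(y_0,\dots,y_t)\mapsto u_t$. It has *margin* $R$ if
$$\|x_t\|_\infty\le R,\qquad |u_t|\le R\qquad\forall t\ge0 \tag{2}$$
for all admissible $a$, $x_0$ and disturbances. The infimum of the achievable margins is $R^*(n,\rho)$, and the *tolerable radius* is
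$$\rho^*(n,R)=\sup\{\rho\le1: R^*(n,\rho)\le R\}.$$
All bounds below are uniform in $\mathbb D$.

Iterating (1) gives
$$y_t=\sum_{k=1}^ta_ky_{t-k}+u_{t-1}+\eta_t,\qquad \eta_t=x_{0,t+1}+\sum_{k=1}^td_{t-k,k}, \tag{3}$$
$$x_{t,k}=\sum_{j=1}^ta_{k+j-1}y_{t-j}+x_{0,k+t}+\sum_{j=1}^td_{t-j,k+j-1}\qquad(k\ge2), \tag{4}$$
where $|\eta_t|\le2$. The results are expressed through
$$r=\rho\sqrt n,\qquad \Gamma(r)=\begin{cases}(\log r)^2/\log\log r,& r\ge16,\\ 0,& r<16.\end{cases} \tag{5}$$

The reach of [1] on this family serves as the baseline.

**Proposition 1.** If Assumption 2 of [1] holds for (1), with any constraint polytopes, observer matrix and initial estimates allowed there, then $n\rho<1$.

*Proof:* That assumption states that $\mathbb X\ominus\bar{\mathcal X}_0\ne\emptyset$, where $\mathbb X$ is the state constraint set. By its construction in [1],
$$\bar{\mathcal X}_0\supseteq\mathbb D\oplus\bigoplus_{k=0}^{n-1}F^k\mathfrak D,\qquad \mathfrak D=\{(a-\hat a)y:\ a\in[-\rho,\rho]^n,\ y\in C\mathbb X\}.$$
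Here $\hat a$ is the initial estimate, and the observer matrix $F$ has the same last $n-1$ columns as the state matrix in (1). Entry $k+1$ of $CF^k$ is therefore $1$ for $k<n$. With $b=\max_{y\in C\mathbb X}|y|$, each set $CF^k\mathfrak D$ has width at least $2b\rho$. Since $C\mathbb D$ has positive width, $C\bar{\mathcal X}_0$ has width greater than $2bn\rho$. A translate of it lies in $[-b,b]$, so $n\rho<1$. ∎

The objective is to find how far $\rho^*(n,R)$ exceeds $1/n$.

## III. Regression with Unknown Parameters and Initial State

### A. Scale of the prediction error

Let $o_t$ be the output less the known input term, so that
$$o_t=\sum_{k=1}^ta_ky_{t-k}+\eta_t. \tag{6}$$
The regressor matrix for $(o_1,\dots,o_t)$ is $\mathcal T_t(y)$. Factor
$$\Sigma_t=I+\rho^2\mathcal T_t(y)\mathcal T_t(y)^\top=U_t\,\mathrm{diag}(s_1^2,\dots,s_t^2)\,U_t^\top,$$
with $U_t$ unit lower triangular and $s_i>0$. Define the innovations by $(\xi_1,\dots,\xi_t)^\top=U_t^{-1}(o_1,\dots,o_t)^\top$, and put $s_0=1$, $\xi_0=o_0$.

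These definitions are consistent in $t$, because $\Sigma_{t-1}$ is the leading block of $\Sigma_t$. The scale $s_t$ depends only on $y_0,\dots,y_{t-1}$. The quantity $\hat o_t=o_t-\xi_t$ depends only on data before time $t$, and is the usual regularized least-squares prediction.

**Lemma 1.** For $t\ge1$,
$$s_t^2=\min_{\lambda(0)=1}\ \|[\lambda]_t\|^2+\rho^2\|[\lambda y]_t\|^2, \tag{7}$$
where $\lambda$ ranges over real polynomials. Hence $s_t$ is nondecreasing and $1\le s_t\le1+\rho\|[y]_t\|$. If $|\eta_i|\le3$ for all $i$, then
$$\sum_{i<t}\xi_i^2/s_i^2\le10t. \tag{8}$$

*Proof:* As a Schur complement, $s_t^2$ is the minimum of $p^\top\Sigma_tp$ subject to $p_t=1$. Setting $\lambda_j=p_{t-j}$ gives (7).

With $M=[I\ \ \rho\mathcal T_t(y)]$, the vector $o=(o_1,\dots,o_t)^\top$ equals $M(\eta_1,\dots,\eta_t,a_1/\rho,\dots,a_t/\rho)^\top$. Since $M^\top\Sigma_t^{-1}M$ is an orthogonal projection, $\sum_{i=1}^t\xi_i^2/s_i^2=o^\top\Sigma_t^{-1}o\le10t$. Using this at $t-1$ and adding $\xi_0^2\le9$ gives (8). ∎

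### B. Two estimates for Toeplitz regressors

The first estimate shows that large early outputs make later outputs predictable. It drives the upper bound.

**Lemma 2.** For every real sequence $y$, integer $T\ge1$ and $\theta\in(0,1]$,
$$(s_1\cdots s_T)^{1/T}\le\theta^{-T}+\rho\,\|[y(\theta z)]_T\|. \tag{9}$$

*Proof:* Let $X=\mathcal T_T(y)$ and $X_\theta=\mathcal T_T(y(\theta z))$. By the Cauchy–Binet formula,
$$\det\Sigma_T=\sum_{|\mathcal I|=|\mathcal J|}\rho^{2|\mathcal I|}(\det X_{\mathcal I,\mathcal J})^2,$$
where $\mathcal I,\mathcal J\subseteq\{0,\dots,T-1\}$. The corresponding minor of $X_\theta$ is $\theta^p\det X_{\mathcal I,\mathcal J}$, with
$$p=\sum_{i\in\mathcal I}i-\sum_{j\in\mathcal J}j=\sum_{j\notin\mathcal J}j-\sum_{i\notin\mathcal I}i\le T(T-|\mathcal I|).$$
Termwise comparison gives $\det\Sigma_T\le\det(\theta^{-2T}I+\rho^2X_\theta X_\theta^\top)$. Hadamard's inequality now yields (9). ∎

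The second estimate will show that few output sequences have a small $s_t$. It drives the lower bound.

**Lemma 3.** There is an absolute constant $c_0$ with the following property. For every integer $k\ge1$ and every $L\ge1$, some compact set in $\mathbb R^k$ of volume at most $(c_0L^3/\sqrt k)^k$ contains $[f]_k$ for all real polynomials $f$ satisfying
$$\max_{|z|=1}|f(z)|\le e^L,\qquad \int\log|f|\le0.$$

*Proof:* See Appendix A. ∎

**Remark 1.** The volume of the set of polynomials of a given degree with $\int\log|f|\le0$ was computed by Chern and Vaaler [10]. Lemma 3 concerns the first $k$ coefficients of polynomials of unrestricted degree.

## IV. Optimal Constraint Margin

### A. Lower bound for all controllers

**Lemma 4.** Let a controller have margin $R$, and let $m=\lfloor n/2\rfloor$. Every admissible trajectory with $d\equiv0$ satisfies $\rho\sum_{t<m}|y_t|\le R$. Moreover, $R\ge(1+n\rho)/4$.

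*Proof:* By (3), the outputs $y_0,\dots,y_{m-1}$ do not depend on $a_{m+1},\dots,a_{2m}$. By (4), varying these coefficients moves $x_{m,m+1}$ over an interval of length $2\rho\sum_{t<m}|y_t|$. This interval lies in $[-R,R]$, which proves the first claim.

The signs of $x_{0,t+1}=\pm1$ can be chosen successively so that $|y_t|\ge1$ for all $t<m$. Hence $R\ge\max\{1,n\rho/3\}\ge(1+n\rho)/4$. ∎

**Theorem 1.** For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$, depending only on $\epsilon$, such that under Assumption 1,
$$R^*(n,\rho)\ge\max\left\{\frac{1+n\rho}4,\ c_\epsilon\left[(1+n\rho)e^{\Gamma(r)}\right]^{1-\epsilon}\right\}. \tag{10}$$
The bound holds even if (2) is required only for $d\equiv0$.

*Proof:* See Appendix B. ∎

**Remark 2.** The proofs use only that the input contributes a known function of past outputs. Theorem 1 therefore also holds for any known $B$, with any number of inputs, and for a parameter box with any center.

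### B. Gradient adaptation on a small set

For the controller design, set $\bar y_t=y_{t+1}$ for $t\ge0$ and absorb $y_0$ into the noise. Then (3) becomes
$$\bar y_t=\phi_t^\top a+u_t+\bar\eta_t,\qquad \phi_t=(\bar y_{t-1},\dots,\bar y_{t-n})^\top,\qquad|\bar\eta_t|\le3, \tag{11}$$
where $\bar\eta_t=\eta_{t+1}+a_{t+1}y_0$, and $u_t$ may depend on $\bar y_0,\dots,\bar y_{t-1}$. By (4) and (11),
$$\max\{\|x_{t+1}\|_\infty,|u_t|\}\le|\bar y_t|+r\|\phi_t\|+3. \tag{12}$$

Suppose that a closed convex set $\mathbb A\ni a$ is known at time $t_0$. Divide the subsequent times into blocks of length $n$. On block $i\ge0$, starting from any $\hat a_{t_0}\in\mathbb A$, apply
$$u_t=-\phi_t^\top\hat a_t,\qquad \hat a_{t+1}=\mathrm{proj}_{\mathbb A}\big(\hat a_t+W_i^{-2}\bar y_t\phi_t\big),\qquad W_i=2\|\phi_{t_0+in}\|+12\sqrt n. \tag{13}$$
This is a projected gradient law, as in [1], with a different step size. Its analysis uses the energy inequality behind the $H^\infty$ optimality of the least-mean-squares algorithm [11].

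**Lemma 5.** If $\mathbb A$ has Euclidean diameter $\delta\le1/4$, then throughout block $i$,
$$\|\phi_t\|\le W_i,\qquad|\bar y_t|\le\delta W_i+3.$$
Moreover, $W_{i+1}\le W_i/2+24\sqrt n$.

*Proof:* Write $W=W_i$, $\tau=t_0+in$ and $\tilde a_t=a-\hat a_t$, so that $\bar y_t=\phi_t^\top\tilde a_t+\bar\eta_t$. Projection does not increase the distance to $a$. Thus, whenever $\|\phi_t\|\le W$,
$$W^2\|\tilde a_{t+1}\|^2\le W^2\|\tilde a_t\|^2-(\bar y_t-\bar\eta_t)^2+\bar\eta_t^2.$$
If $\|\phi_j\|\le W$ for $\tau\le j\le t<\tau+n$, summation gives
$$\|(\bar y_\tau,\dots,\bar y_t)\|\le W/4+6\sqrt n.$$
Hence $\|\phi_{t+1}\|\le\|\phi_\tau\|+W/4+6\sqrt n\le W$, and induction proves the first two bounds. At the end of the block, $\|\phi_{\tau+n}\|\le W/4+6\sqrt n$, which proves the third. ∎

### C. Causal flattening of the prediction errors

When $r>1/8$, the parameter box is too large for Lemma 5 and must first be reduced. Worst-case prediction errors can concentrate at one frequency and mask a probing signal there. The next lemma prevents this. It rests on Schur's algorithm [12], which was used to construct bounded analytic functions with prescribed lacunary coefficients in [13].

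**Lemma 6.** There is an explicit rule giving $v_t$ as a Borel function of $\xi_0,\dots,\xi_{t-1}$, with $v_0=0$, such that for every real sequence $\xi$ and all $t\ge1$,
$$\|\mathcal T_t(\xi+v)\|\le8\,\|[\xi]_t\|.$$

*Proof:* See Appendix C. ∎

### D. Controller

The controller combines a least-squares self-tuning regulator [14] with two impulses. Large impulses are also used for identification under adversarial noise in [6].

In this subsection and Appendix D, $s_t$, $\xi_t$ and $\hat o_t$ are formed from the sequences $\bar y$ and $o_t=\bar y_t-u_t$, and $v_t$ is given by Lemma 6. For integers $J\ge3$ and $K\ge2$, define
$$\kappa=\frac{J+1}{J-1},\quad G(t)=5+26\rho\sqrt t,\quad \Omega=G(2n)^2,\quad P_0=\frac{2\Omega^{3(J+1)K}}\rho,\quad P_1=\frac{\Omega^2s_n}\rho. \tag{14}$$

**Algorithm 1: Adaptive output feedback**

1. If $r\le1/8$, apply (13) for all time, with $t_0=0$ and $\mathbb A=[-\rho,\rho]^n$. Otherwise, perform Steps 2–4.
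2. For $0\le t\le2n$, apply $u_t=-\hat o_t+v_t+P_0\mathbf 1_{t=0}+P_1\mathbf 1_{t=n}$.
3. Solve the $n$ equations $\phi_t^\top\bar a=o_t$, $n<t\le2n$, for $\bar a$.
4. Apply (13) with $t_0=2n+1$ and $\mathbb A=\{b:\|b-\bar a\|\le1/8\}$.

The key property of Step 2 is that multiplying the elapsed time by $K$ costs only about one factor $G(t)$.

**Lemma 7.** During Step 2, $s_t\le G(t)^\kappa\, s_{\lceil t/K\rceil}$ for $1\le t\le2n$.

**Theorem 2.** For every $\epsilon\in(0,1)$ there is $C_\epsilon$, depending only on $\epsilon$, such that the following hold under Assumption 1, for suitable $J$ and $K$.

1. Algorithm 1 is well defined and has margin at most $C_\epsilon(1+n\rho)e^{(1+\epsilon)\Gamma(r)}$.
2. If $r\le1/8$, its margin is at most $144n\rho+6$.
3. In all cases, $\limsup_{t\to\infty}\max\{\|x_t\|_\infty,|u_t|\}\le144n\rho+6$.

*Proof:* Lemma 7 and Theorem 2 are proved in Appendix D. ∎

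### E. Tolerable uncertainty

**Corollary 1.** Under Assumption 1, the following hold.

1. If $12\le R\le\sqrt n$, then $\dfrac R{288\,n}\le\rho^*(n,R)\le\dfrac{4R}n$.
2. For fixed $\alpha>1/2$ and $n\to\infty$,
$$\rho^*(n,n^\alpha)=\frac1{\sqrt n}\exp\left(\left(\tfrac12+o(1)\right)\sqrt{(2\alpha-1)\log n\,\log\log n}\right).$$
3. For fixed $\rho\in(0,1]$ and $n\to\infty$, $R^*(n,\rho)=n^{(1/4+o(1))\log n/\log\log n}$.

*Proof:* Part 1 follows from Lemma 4 and Theorem 2(2). Theorems 1 and 2 give
$$\log R^*=(1+o(1))\,[\log(n\rho)+\Gamma(r)]\qquad\text{as }n\rho\to\infty,$$
which yields Part 3. For $r=\exp(c\sqrt{\log n\log\log n})$ with fixed $c>0$, the right-hand side is $(\frac12+2c^2+o(1))\log n$. Since $R^*$ is nondecreasing in $\rho$, Part 2 follows. ∎

## V. Examples and Discussion

Proposition 1 and Corollary 1 measure how far [1] can be improved on this family. The gain in radius is proportional to the margin until the margin reaches order $\sqrt n$, and gradient adaptation suffices to obtain it. Beyond that point, no controller gains more than $n^{1/2+o(1)}$ with a polynomial margin. For example:

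| Radius $\rho$ | Assumption 2 of [1] | Optimal margin $R^*$ |
|---|---|---|
| $c/n$, fixed $c\ge1$ | fails | $\Theta(1)$ |
| $n^{-3/4}$ | fails | $\Theta(n^{1/4})$ |
| $c/\sqrt n$, fixed $c\ge1$ | fails | $\Theta(\sqrt n)$ |
| $n^{-1/4}$ | fails | $n^{(1/16+o(1))\log n/\log\log n}$ |

The factor $e^{\Gamma(r)}$ disappears if either source of uncertainty is removed. If $a$ is known, cancelling the sum in (3) gives $|y_t|\le2$, and hence margin $2+2n\rho$ by (4). If instead the state is measured and $\rho\le1/2$, the law $u_t=-x_{t,2}$ gives $y_{t+1}=a_1y_t+d_{t,1}$ and the same margin.

Under the latter law, the closed-loop matrices are triangular in the state order $1,n,n-1,\dots,2$, with diagonal $(a_1,0,\dots,0)$. A diagonal scaling therefore gives a common quadratic Lyapunov function. Thus the limit in Theorem 1 is present even when a common quadratically stabilizing gain exists.

The results have three limitations. The upper bound is proved only for the input matrix in (1). Algorithm 1 is not a receding-horizon scheme, and its constants are not tuned for practice. Finally, when $r\to\infty$ so slowly that $\Gamma(r)=o(\log n)$, the bounds give $R^*=n^{1/2+o(1)}$ but do not show that the factor $e^{\Gamma(r)}$ is necessary.

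## VI. Conclusion

For interval plants in observable canonical form with the input entering the first state, the optimal constraint margin has been determined within a constant factor for bounded $\rho\sqrt n$, and to first order in its logarithm otherwise. The adaptive tubes of [1] require the $\ell_1$ radius $n\rho$ of the uncertainty to be below one. The obstruction that applies to all controllers is governed instead by the Euclidean radius $\rho\sqrt n$. Incorporating the energy bound of Lemma 5 into the constraint tightening of a predictive controller is a natural next step.

## Appendix A: Proof of Lemma 3

The set constructed below contains the origin, so let $f\ne0$.

*Factorization.* On the unit circle, $L-\log|f|$ is nonnegative and has mean at least $L$. Scale it down to a function $\varphi\ge0$ of mean exactly $L$, so that $\log|f|\le L-\varphi$. Since $f$ is real, $\varphi$ is invariant under conjugation and has real Fourier coefficients $\varphi_j$. By subharmonicity of $\log|f|$, the function
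$$H(z)=f(z)\exp\Big(2\sum_{j\ge1}\varphi_jz^j\Big)$$
satisfies $|H|\le1$ in the unit disc.

*Discretization.* Let $N=3k$ and $\omega=e^{2\pi\mathrm i/N}$. Let $\mathcal F_p(z)=\sum_{|j|<p}(1-|j|/p)z^j$ be the Fejér kernel, which is nonnegative on the circle. The kernel $V=2\mathcal F_{2k}-\mathcal F_k$ has Fourier coefficients $1$ for $|j|\le k$ and $0$ for $|j|\ge2k$. Hence the weights $b_l=N^{-1}(V*\varphi)(\omega^l)$, $l\in\mathbb Z/N\mathbb Z$, satisfy
$$b_l=b_{-l},\qquad\sum_l|b_l|\le3L,\qquad\sum_lb_l\omega^{-lj}=\varphi_j\quad(0\le j\le k).$$
Round each $b_l$ toward zero to a multiple $b_l'$ of $1/N$, and define
$$E_l(z)=\frac{\omega^l+z}{\omega^l-z}-1=2\sum_{j\ge1}\omega^{-lj}z^j,\qquad \psi=\sum_lb_l'E_l,\qquad q=\sum_l(b_l'-b_l)E_l.$$
Then $\psi$ has real coefficients, $\psi(0)=0$, and $[fe^\psi]_k=[He^q]_k$.

For $|z|\le e^{-1/k}$, positivity of the Poisson kernel gives
$$\operatorname{Re}q\le1+\frac1N\sum_l\operatorname{Re}\frac{\omega^l+z}{\omega^l-z}=1+\operatorname{Re}\frac{1+z^N}{1-z^N}<3.$$
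Parseval's identity on the circle $|z|=e^{-1/k}$ now gives $\|[fe^\psi]_k\|\le e^4$.

*Counting.* For fixed $b'$, the linear map $[f]_k\mapsto[fe^\psi]_k$ is unit triangular. Thus $[f]_k$ lies in an ellipsoid that depends only on $b'$ and has volume at most $e^{4k}(2\pi e/k)^{k/2}$.

The vector $Nb'$ is integral and has $\ell_1$ norm at most $3LN$. The number of such vectors is at most
$$e^N\Big(\sum_{p\in\mathbb Z}e^{-|p|/(3L)}\Big)^N\le\big(e(1+6L)\big)^N\le(7eL)^{3k}.$$
The union of the ellipsoids is the required set. ∎

## Appendix B: Proof of Theorem 1

*Reduction.* Let $\Gamma=\Gamma(r)$ and $\Xi=(1+n\rho)e^\Gamma$. If $\Gamma\le\epsilon\log(1+n\rho)$, then $\Xi^{1-\epsilon}\le1+n\rho$, and Lemma 4 suffices. Otherwise $\Xi\le e^{(1+1/\epsilon)\Gamma}$, so bounded values of $r$ are covered by the choice of $c_\epsilon$.

It remains to treat large $r$ with $\Gamma>\epsilon\log(1+n\rho)$. Since $n\rho\ge\sqrt n$, this implies $\log n\le2\Gamma/\epsilon$. Consider a controller with margin $R$. It may be assumed that $R\le\Xi$. Put
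$$\ell=\log r,\qquad L=\log(nR)=O(\ell^2/\log\ell),\qquad\sigma=\frac1{2\sqrt{\log n}}.$$
Asymptotic notation refers to $r\to\infty$ with $\epsilon$ fixed, and is uniform in $n$ and in the controller. In particular, $L$, $1/\sigma$ and $e^{L/\ell}$ are all $r^{o(1)}$.

*A random plant.* Let $d\equiv0$, and draw $x_{0,j}\sim\mathcal N(0,\sigma^2)$ and $a_j\sim\mathcal N(0,\sigma^2\rho^2)$ independently. The pair $(a,x_0)$ is admissible with probability at least $1-4/n$.

Let $k\le n$ and $o_t=y_t-u_{t-1}$. Conditionally on $a$, the density of $[y]_k$ is the product over $t<k$ of the $\mathcal N(0,\sigma^2)$ densities at $o_t-\sum_ja_jy_{t-j}$. Integrate over $a$ at a fixed value of $[y]_k$. The result is the centered Gaussian density with covariance $\sigma^2\mathrm{diag}(1,\Sigma_{k-1})$, evaluated at $[o]_k$. Therefore
$$\text{the density of }[y]_k\text{ is at most }\prod_{t<k}(\sigma s_t)^{-1}. \tag{15}$$

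*A barrier for $s_t$.* Let $\delta=\epsilon/4$, and define
$$g(t)=\big(\log(\rho\sqrt{t+1})-\delta\ell\big)_+,\qquad h(t)=\frac{g(t)^2}{1+\log\ell}.$$
For $t\le T$,
$$h(T)-h(t)\le\frac{g(T)}{1+\log\ell}\,\log\frac{T+1}{t+1}.$$
Suppose that $(T+1)/\ell\le k\le T+1\le n$. Averaging over $t<k$ and using $k!\ge(k/e)^k$ gives $k^{-1}\sum_{t<k}h(t)\ge h(T)-g(T)$. By (15), every Borel set $E\subseteq\mathbb R^k$ then satisfies
$$\Pr\big([y]_k\in E,\ s_t\ge e^{h(t)}\ \forall t<k\big)\le\mathrm{vol}(E)\left(\frac{e^{g(T)-h(T)}}\sigma\right)^k. \tag{16}$$

*The barrier is unlikely to be crossed.* For $T<m=\lfloor n/2\rfloor$, put $S=e^{h(T)}$. Let $\mathcal B_T$ be the event that $|y_t|\le R$ and $s_t\ge e^{h(t)}$ for all $t<T$, while $s_T<S$.

Since $s_T\ge1$, this event is empty unless $g(T)>0$. In that case $e^{g(T)}=\rho\sqrt{T+1}\,r^{-\delta}$ and $T+1>r^{2\delta}$. Take $k=\lceil(T+1)/\ell\rceil$. For large $r$,
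$$r^{2\delta}/\ell\le k\le2T/\ell\le T.$$

On $\mathcal B_T$, the polynomial $Y=\sum_{t<T}y_tz^t$ is bounded by $e^L$ on the closed unit disc. By (7), there is a polynomial $\lambda$ with $\lambda(0)=1$, $\|\lambda\|\le S$ and $\|[\lambda Y]_T\|\le S/\rho$. With $\theta=e^{-L/T}$,
$$\|(\lambda Y)(\theta z)\|\le S/\rho+\theta^T\|\lambda Y\|\le S/\rho+S\le2S/\rho.$$
Subharmonicity gives $\int\log|\lambda(\theta z)|\ge\log|\lambda(0)|=0$. Jensen's inequality then gives $\int\log|Y(\theta z)|\le\log(2S/\rho)$.

Lemma 3 thus applies to $f=\rho Y(\theta z)/(2S)$. It places $[y]_k$ in a deterministic compact set of volume at most
$$\left(\frac{2c_0L^3S\,\theta^{-k}}{\rho\sqrt k}\right)^k.$$
By (16), for large $r$,
$$\Pr(\mathcal B_T)\le\left(2c_0L^3e^{2L/\ell}\sigma^{-1}\sqrt\ell\;r^{-\delta}\right)^k=\big(r^{-\delta+o(1)}\big)^k\le2^{-k}.$$
Since $k\ge r^{2\delta}/\ell$ and $\log n=O(\ell^2)$, it follows that $\sum_{T<m}\Pr(\mathcal B_T)=o(1)$.

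*Conclusion.* With probability $1-o(1)$, the pair $(a,x_0)$ is admissible and no $\mathcal B_T$ occurs. Then $s_t\ge e^{h(t)}$ for all $t<m$. By Lemma 4, $[y]_m$ also lies in the $\ell_1$ ball of radius $R/\rho$, whose volume is at most $(2eR/(\rho m))^m$. Applying (16) with $T=m-1$ and $k=m$ gives
$$\frac12\le\left(\frac{2eR}{\sigma\rho m}\,e^{g(m-1)-h(m-1)}\right)^m.$$
Because $g(m-1)=(1-\delta)\ell-O(1)$, for large $r$ this implies
$$R\ge(1+n\rho)\exp\big(((1-\delta)^2-o(1))\Gamma\big)\ge\Xi^{1-\epsilon}.\qquad∎$$

## Appendix C: Proof of Lemma 6

Given $\gamma_0,\dots,\gamma_{t-1}\in(-1,1)$, set $f^{(t)}=0$ and, for $i=t-1,\dots,0$,
$$f^{(i)}=\frac{\gamma_i+zf^{(i+1)}}{1+\gamma_izf^{(i+1)}}=\gamma_i+(1-\gamma_i^2)\frac{zf^{(i+1)}}{1+\gamma_izf^{(i+1)}}.$$
The first expression shows that $|f^{(0)}|\le1$ in the unit disc. Its coefficient sequence $c$ therefore satisfies $\|\mathcal T_t(c)\|\le1$. Induction on the second expression shows that, for $i<t$,
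$$c_i=\pi_i\gamma_i+\mu_i(\gamma_0,\dots,\gamma_{i-1}),\qquad\pi_i=\prod_{j<i}(1-\gamma_j^2).$$
Here $\mu_i$ is a polynomial that does not depend on $t$ and vanishes at the origin, and $\mu_0=0$.

Let $b$ be a real sequence with $\|b\|\le1/2$, and choose $\gamma_i=b_i/\pi_i$ recursively. Then $\pi_{i+1}^2\ge\pi_i^2-2b_i^2$, so $\pi_i^2\ge1/2$ and $|\gamma_i|<1$ for all $i$. This yields $c_i=b_i+\mu_i$, where $\mu_i$ depends only on $b_0,\dots,b_{i-1}$, and $\|\mathcal T_t(c)\|\le1$ for every $t$.

For each $j\in\mathbb Z$, apply this construction to the sequence
$$b_i^{(j)}=\begin{cases}2^{-j-1}\xi_i,&2^{j-1}<\|[\xi]_{i+1}\|\le2^j,\\0,&\text{otherwise,}\end{cases}$$
which has norm at most $1/2$. Define $v_i=\sum_j2^{j+1}\mu_i^{(j)}$. This sum is finite and depends only on $\xi_0,\dots,\xi_{i-1}$.

Then $\xi+v=\sum_j2^{j+1}c^{(j)}$, and $[c^{(j)}]_t=0$ unless $2^{j-1}<\|[\xi]_t\|$. The sum of $2^{j+1}$ over these $j$ is at most $8\|[\xi]_t\|$. ∎

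## Appendix D: Proofs of Lemma 7 and Theorem 2

During Step 2, $\bar y_t=w_t+P_0\mathbf 1_{t=0}+P_1\mathbf 1_{t=n}$, where $w=\xi+v$. Lemmas 1 and 6 give
$$\|[w]_t\|\le\|\mathcal T_t(w)\|\le26\sqrt t\,s_{t-1}\qquad(1\le t\le2n+1). \tag{17}$$
Since $\bar y_0\ge P_0-3\ge P_0/2$,
$$s_1\ge\rho P_0/2=\Omega^{3(J+1)K}. \tag{18}$$

**Proof of Lemma 7.** The proof is by induction, the case $t=1$ being trivial. Let $2\le t\le2n$ and $k=\lceil t/K\rceil\le\min\{t-1,n\}$. Since $\kappa\le2$, the induction hypothesis gives $s_{t-1}\le\Omega s_k$.

Let $y^\circ$ consist of $\bar y_0,\dots,\bar y_{t-1}$ followed by zeros. Take $\theta=\Omega^{-3/k}$ and $T=(J+1)t$. By (18), $\theta^{-T}\le s_k$. Splitting $w$ at index $k$ and using (17) and (18),
$$\begin{aligned}\rho\|y^\circ(\theta z)\|&\le\rho P_0+26\rho\sqrt k\,s_k+\theta^k\big(26\rho\sqrt t\,s_{t-1}+\mathbf 1_{t>n}\Omega^2s_n\big)\\&\le(4+26\rho\sqrt t)\,s_k.\end{aligned}$$
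The scales of $y^\circ$ equal $s_i$ for $i\le t$ and are at least $s_t$ for $i>t$. Lemma 2, applied to $y^\circ$, therefore gives
$$\left(\frac{s_t}{s_k}\right)^{Jt}\prod_{i=1}^t\frac{s_i}{s_k}\le G(t)^{(J+1)t}. \tag{19}$$

To bound the product from below, let $t_j=\lceil t/K^j\rceil$, so that $t_1=k$ and $t_{j+1}=\lceil t_j/K\rceil$. The induction hypothesis gives $s_{t_{j+1}}\ge G(t)^{-\kappa}s_{t_j}$ for $j\ge1$. Hence
$$s_i/s_k\ge G(t)^{-\kappa\nu(i)},\qquad\nu(i)=\#\{j\ge1:i<t_j\}.$$
Moreover, $\sum_{i\ge1}\nu(i)=\sum_{j\ge1}(t_j-1)\le t$. Substitution in (19) yields
$$(s_t/s_k)^J\le G(t)^{J+1+\kappa}=G(t)^{J\kappa}.\qquad∎$$

**Proof of Theorem 2.** If $r\le1/8$, Lemma 5 applies with $\delta=2r$ and $\phi_0=0$, so $W_i\le48\sqrt n$ for all $i$. By (12), the margin is at most $144n\rho+6$, which proves all three parts in this case. From now on, let $r>1/8$.

*Identification.* The matrix of the equations in Step 3 is
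$$[\bar y_{n+i-k}]_{i,k=1}^n=P_1I+[w_{n+i-k}]_{i,k=1}^n.$$
The last term is a submatrix of $\mathcal T_{2n}(w)$. Lemma 7 gives $s_{2n}\le\Omega s_n$, so by (17) its norm is at most $\Omega^{3/2}s_n/\rho\le P_1/5$. The equations are thus uniquely solvable, and
$$\|\bar a-a\|\le\frac54\cdot\frac{3\sqrt n}{P_1}\le\frac{4r}{\Omega^2}\le\frac18.$$
Hence $a\in\mathbb A$ in Step 4, and Lemma 5 applies with $\delta=1/4\le2r$. It gives $\limsup_iW_i\le48\sqrt n$, and Part 3 follows from (12).

*Margin.* By (17) and (18), $\|[\bar y]_{2n+1}\|\le2P_1$. Also $48\sqrt n\le P_1$, so $W_i\le5P_1$ for all $i$. Thus $|\bar y_t|$ and $\|\phi_t\|$ never exceed $5P_1$. Using (12) and $1/\rho=n\rho/r^2$, the margin is at most
$$5(1+r)P_1+3\le360\,n\rho\,\Omega^2s_n+3. \tag{20}$$

*Bound on $s_n$.* Iterate Lemma 7 along $n_j=\lceil n/K^j\rceil$, $j\ge0$. Stop at the first $j$ for which $n_j=1$ or $26\rho\sqrt{n_j}\le1/2$. At this index, Lemma 1 and (17) give, respectively,
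$$s_{n_j}\le1+\rho(P_0+3)\qquad\text{or}\qquad s_{n_j}\le1+\rho P_0+s_{n_j}/2.$$
In both cases, $s_{n_j}\le3\rho P_0$.

At each earlier index, $n_j\le2n/K^j$ and $G(n_j)\le286\rho\sqrt{n_j}\le405\,rK^{-j/2}$. Let $\beta=\log(405r)$, and note that $\log\Omega\le2\beta$. Then
$$\log(\Omega^2s_n)\le\log(3\rho P_0\Omega^2)+\kappa\sum_{j\ge0}\Big(\beta-\frac j2\log K\Big)_+\le\frac{\kappa\beta^2}{\log K}+O(JK\beta),$$
with an absolute implied constant.

Choose $J$ so that $\kappa\le1+\epsilon/2$, and take $K=\lceil\beta/(\log\beta)^2\rceil\ge2$. The right-hand side is $(\kappa+o(1))\Gamma(r)$ as $r\to\infty$, and is bounded for bounded $r$. Together with (20), this proves Part 1. ∎
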